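# SHARPER CERTIFICATES, STEEPER COSTS: HOW MANY EPISODES CERTIFY EVERY MIXED-VERSION TEAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of $n$ independently upgraded agents has $2^n$ possible deployments. We determine how many episodes certify the worst of them when any configuration may be tested adaptively. The model is the activation class of bounded policy changes, with fixed total exposure $\mu$. There are thresholds $\omega_0\ge\omega_1\ge\cdots$, depending only on $\mu$, such that as the slack of the certificate falls through them, the optimal cost has order $1,\ n^2,\ n^2\log n,\ n^3,\ n^4,\ldots$. The bounds match up to constants at every slack other than the thresholds themselves. The first threshold is $1-e^{-\mu/2}$, and $\omega_r\sim\mu^{r+1}/(2(r+1)!)$ for small exposure. On step $r$ of this staircase, tests that replace boundedly many agents need $\Omega(n^{2r+1})$ episodes. The optimal evaluator learns arbitrary bounded tensors from noisy evaluations, without rank or orthogonality assumptions. If episodes can be replayed under the residual-flag coupling, every step below the first threshold collapses to $\Theta(n\log n)$.

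## 1 INTRODUCTION

Upgrading $n$ agents on separate schedules creates $2^n$ teams, any of which may be deployed. Anonymous (2026) showed that bounds on the policy changes confine their values to an *activation class*, and determined what single and paired replacements reveal about it. That paper does not claim that such tests are the cheapest. For the full family, its pairwise confidence bounds need at least order $n^5$ episodes to reach a fixed width.

The optimal power of $n$ turns out to depend on the accuracy. Suppose that $.32$ agents are active in an average episode, as with 16 agents of exposure $.02$, and let the team grow. Finding the worst deployment to within $.15$ takes a bounded number of episodes. Accuracy $.1$ takes order $n^2$, accuracy $.01$ takes $n^2\log n$, accuracy $.001$ takes $n^3$, and accuracy $.0001$ takes $n^4$. These are instances of our question: *if any configuration may be tested, and each test may depend on earlier outcomes, how many episodes certify the whole family?*

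We answer it for every fixed total exposure and every accuracy outside one sequence of thresholds. A given budget lets an evaluator sort agents into groups that behave alike up to a certain order of interaction. A failure survives only if it distinguishes members of one group through higher-order terms. The largest such failure defines a threshold, and the same threshold governs the upper and lower bounds.

We also measure the effect of access. Restricting tests to a few replacements, or fixing them in advance, raises the cost. Replaying a random seed removes the dependence of the exponent on accuracy.

## 2 PROBLEM AND THE EPISODE MODEL

Identify a set $S$ of upgraded agents with its indicator $x\in\{0,1\}^n$. Let the active set $C$ contain each agent independently with probability $p$. The activation class $\mathcal A(p)$ consists of the tables

$$F(x)=\mathbb E\,u_C(x_C),\qquad 0\le u_C\le1 .$$

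By Theorem 1 of Anonymous (2026), these are exactly the value tables of horizon-$H$ cooperative processes with returns in $[0,1]$ whose old and new policies are everywhere within total variation $d$, where $p=1-(1-d)^H$. The realizing process may pay a Bernoulli return. If a randomized $[0,1]$-valued rule reads agents independently, each with probability at most $p$, its mean is also in $\mathcal A(p)$: enlarge the set it reads with independent coins.

We fix $\mu>0$, put $p=\mu/n$, and let $n\to\infty$. In each episode the evaluator chooses $x$ and sees only a fresh return in $[0,1]$ with mean $F(x)$. Write $D(S)=F(S)-F(\varnothing)$. A *certificate with slack $\delta$* is a number $L$ and a witness $\widehat S$ such that

$$D(\widehat S)-\delta\le L\le\min_S D(S).$$

At tolerance $\varepsilon$, either $L\ge-\varepsilon$ and every deployment is approved, or the witness has gain below $-\varepsilon+\delta$. Fix $\alpha\in(0,1/2)$. Let $N_\delta(n)$ be the least number of episodes with which an adaptive randomized evaluator produces such a certificate, with probability at least $1-\alpha$, for every process. Implied constants never depend on $n$ or on the process.

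Extend $F$ multilinearly to $[0,1]^n$. A fractional point is tested by rounding its coordinates independently. We use normalized notation:

$$\langle y,z\rangle=\tfrac1n\sum_i y_iz_i,\qquad |z|_1=\tfrac1n\sum_i|z_i|,\qquad T[z_1,\ldots,z_j]=n^{-j}\sum T_{i_1\cdots i_j}z_{1,i_1}\cdots z_{j,i_j}.$$

For vectors and tensors, $\|\cdot\|$ is the root mean square of the entries. The cut norm $\|T\|_\square$ is the maximum of $|T[z_1,\ldots,z_j]|$ over $z_l\in[-1,1]^n$.

A derivative of $u_C$ in $j$ distinct agents is at most $2^{j-1}$ in absolute value and vanishes unless all $j$ are active. Hence, on $[0,1]^n$, the tensor $\nabla^jF(y)$ has entries bounded by $2^{j-1}\mu^j$, and

$$|\nabla^jF(y)[z_1,\ldots,z_j]|\le2^{j-1}\prod_l\mu|z_l|_1. \tag{1}$$

## 3 WHAT A POLYNOMIAL BUDGET DETERMINES

The thresholds describe a large team in which each agent has a known class $a$ and a hidden bit $h$. Take finitely many classes, with weights $\pi_a>0$ summing to one and rational numbers $t_a\in(0,1)$. Give the labels $(a,1)$ and $(a,0)$ the weights $\pi_{a1}=\pi_at_a$ and $\pi_{a0}=\pi_a(1-t_a)$.

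Given upgrade rates $\xi_{ah}\in[0,1]$, draw $M\sim\mathrm{Poisson}(\mu)$ independent *probes*, which stand for the active agents. Each has a label $(a,h)\sim\pi$ and a version $v\sim\mathrm{Bernoulli}(\xi_{ah})$. Let $K=(K_{ahv})$ count the probes of each kind. A *profile* is a function

$$\Phi(\xi)=\mathbb E\,U(K),\qquad 0\le U\le1 .$$

Its Poisson series shows that it is smooth on the closed cube.

An evaluator that does not know the hidden bits can only arrange the class averages $\bar\xi_{ah}=t_a\xi_{a1}+(1-t_a)\xi_{a0}$. Call $\Phi$ *$r$-flat* if

$$\Phi(\xi)-\Phi(\bar\xi)=O(\|\xi-\bar\xi\|_\infty^{r+1})$$

uniformly on the cube. The *gap* of $\Phi$ is $\min_\xi\Phi(\bar\xi)-\min_\xi\Phi(\xi)$. Let $\omega_r=\omega_r(\mu)$ be the supremum of the gaps of $r$-flat profiles, and put

$$\Lambda_0(n)=1,\qquad\Lambda_1(n)=n^2,\qquad\Lambda_2(n)=n^2\log n,\qquad\Lambda_r(n)=n^r\quad(r\ge3).$$

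**Theorem 1** (Episode staircase)**.** *Fix $\mu,\delta>0$.*

*(a) If $\delta>\omega_r$, then $N_\delta(n)=O(\Lambda_r(n))$.*

*(b) If $r\ge1$ and $\delta<\omega_{r-1}$, then $N_\delta(n)=\Omega(\Lambda_r(n))$. Even a number $L\in[\min D-\delta,\min D]$, with no witness, requires $\Omega(n^r)$ episodes.*

Thus $N_\delta(n)=\Theta(\Lambda_r(n))$ on *step $r$*, the interval $\omega_r<\delta<\omega_{r-1}$. From the third step onward, dropping the witness does not change the order. The lower bound plants hidden bits at random. A configuration chosen without knowledge of them has $\|\xi-\bar\xi\|_\infty$ of order at most $n^{-1/2}$, so an $(r-1)$-flat profile moves its mean by only $O(n^{-r/2})$. Appendices C and D give the proofs.

**Theorem 2** (Location of the thresholds)**.** *For every $\mu>0$ and $r\ge0$,*

$$\omega_0=1-e^{-\mu/2},\qquad \tfrac12\Pr(M>r)\le\omega_r\le\frac{\mu^{r+1}}{2(r+1)!}.$$

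*Infinitely many steps are nonempty, and all are nonempty when $\mu\le1$.*

The two bounds agree to leading order as $\mu\to0$. For fixed $\mu$ and $\delta\to0$, the exponent grows like $\log(1/\delta)/\log\log(1/\delta)$. For fixed $\delta<1/2$ and large $\mu$, it lies between $(1-o(1))\mu$ and $(e+o(1))\mu$. Appendix A proves the theorem.

Table 1: Slack ranges guaranteed by Theorem 2 at $\mu=.32$. The last column is Theorem 8.

| Slack $\delta$ | Fresh episodes | With replay |
|---|---|---|
| at least $.148$ | $O(1)$ | $O(1)$ |
| $.026$ to $.147$ | $\Theta(n^2)$ | $\Theta(n\log n)$ |
| $.0028$ to $.020$ | $\Theta(n^2\log n)$ | $\Theta(n\log n)$ |
| $.00022$ to $.0021$ | $\Theta(n^3)$ | $\Theta(n\log n)$ |
| $.000014$ to $.00016$ | $\Theta(n^4)$ | $\Theta(n\log n)$ |

**When simple designs lose.** The same planted teams show that large tests are necessary on every step, and adaptivity from the second step onward.

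**Theorem 3** (Restricted designs)**.** *Let $r\ge1$ and $\delta<\omega_{r-1}$. A certificate requires $\Omega(n^{r+1})$ episodes if the tests are chosen in advance. It requires $\Omega(n^{2r+1})$ episodes if every test upgrades a bounded number of agents, even when tests are chosen adaptively.*

On the second step, any evaluator using fresh pairwise tests therefore needs $\Omega(n^5)$ episodes, against the optimal $n^2\log n$.

## 4 TESTS THAT FIND THE RELEVANT STRUCTURE

### 4.1 LEARNING ONE DERIVATIVE

Fix $j\ge1$ and $B\ge1$. A *signal* is a multi-affine function

$$\Psi(z_1,\ldots,z_j)=\sum_{I\subseteq[j]\times[n]}\psi_Iz^I,\qquad|\psi_I|\le(B/n)^{|I|},$$

that is odd in each vector $z_l$. A query at $z_1,\ldots,z_j\in[-1,1]^n$ returns a fresh value in $[-1,1]$ with mean $\Psi(z)$. The *leading tensor* $T$ is the part of degree $j$. Its entries are bounded by $B^j$ and are otherwise arbitrary.

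**Theorem 4** (Learning a bounded tensor)**.** *For any fixed $\gamma>0$ and failure probability, $O(\Lambda_j(n))$ queries to a signal yield $\widehat T$ with $\|T-\widehat T\|_\square\le\gamma$.*

For $j\ge3$ this is a constant number of queries per entry, although each entry contributes only $O(n^{-j})$ to a response. The algorithm runs power iteration on the *means* of random sign vectors. These means start at size about $n^{-1/2}$ and double at each step, so the iterates remain mostly noise until the end. Appendix B shows that the noise and the higher-degree terms cause summable relative errors.

### 4.2 GROUPING THE AGENTS

For a partition of the agents, let $V$ be the space of vectors constant on its cells. Call the partition *$(r,\gamma)$-regular* if

$$|\nabla^jF(y)[z,\ldots,z]|\le\gamma\quad\text{for all }1\le j\le r,\ \ y\in V\cap[0,1]^n,\ \ z\in V^\perp\cap[-1,1]^n .$$

**Theorem 5** (Regular partitions)**.** *(a) For any fixed $r$, $\gamma>0$ and failure probability, $O(\Lambda_r(n))$ episodes yield an $(r,\gamma)$-regular partition with $O(1)$ cells.*

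*(b) If $\delta>\omega_r$, there is $\gamma>0$ such that, for all large $n$, every $F\in\mathcal A(\mu/n)$ and every $(r,\gamma)$-regular partition satisfy*

$$\min_{V\cap[0,1]^n}F<\min F+\delta .$$

Each refinement makes new points $y$ available, and derivatives there may reveal further structure. A trace bound limits the number of rounds. For part (b), a sequence of counterexamples would converge to an $r$-flat profile with gap above $\omega_r$. Once the partition is known, the remaining search has bounded dimension.

**Corollary 6** (All deployments at once)**.** *For any fixed $\eta>0$, $O(\Lambda_r(n))$ episodes estimate all $2^n$ gains to within $\mu^{r+1}/(2(r+1)!)+\eta$, simultaneously with probability $1-\alpha$.*

At $r=2$ the radius is $\mu^3/12+\eta$. For comparison, the sharp pairwise remainder of Anonymous (2026) at the full team tends to $\mathbb E[(M-1)^2\mathbf 1\{M\ge3\}]$, which is about $2\mu^3/3$ for small $\mu$.

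**Corollary 7** (Unequal exposures)**.** *Theorem 1(a) holds, with thresholds $\omega_r(\mu)$, for any known exposures $p_i$ satisfying $\sum_i-\log(1-p_i)\le\mu_0$, where $\mu_0<\mu$ is fixed.*

## 5 REPLAYED EPISODES AND THEIR COST

Under the residual-flag coupling of Anonymous (2026), one random seed determines a return $G(x)\in[0,1]$ for every configuration. The function $G$ depends only on $x_C$, and $\mathbb EG=F$. An evaluator has *replay access* if it may run any configuration on a fresh seed or on any earlier one. It sees only returns, and every run counts as an episode.

**Theorem 8** (Replay removes the staircase)**.** *With replay access, the optimal cost of a certificate is $O(1)$ for $\delta>\omega_0$ and $\Theta(n\log n)$ for every $0<\delta<\omega_0$.*

Binary search recovers a seed's whole return function in $O(\log n)$ runs, and $O(n)$ seeds give uniform accuracy. Conversely, a seed says almost nothing about individual agents until one of its active agents has been nearly located. Appendix E makes both statements precise.

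## 6 CONNECTIONS TO PRIOR WORK

The activation class, its realizability, and the residual-flag coupling are due to Anonymous (2026). That paper's lower bounds concern exact low-order data, identification of quadratics, or unrestricted policies.

The closest rates come from nonlinear bandits. Lattimore & Hao (2021) study phase retrieval. Huang et al. (2021) use noisy power methods (Hardt & Price, 2014) for quadratic rewards and for tensors with orthonormal components, and explain heuristically why the order $d^2\log d$ arises in dimension $d$. Rajaraman et al. (2024) treat ridge functions with a known link. For the link $x^r$ with $r\ge2$ they obtain burn-in cost $d^r$ up to logarithms. Liu et al. (2026) allow unknown links with low-rank parameters. Our lower bounds adapt the planted directions and information recursions of this literature, together with the coordinatewise comparison of Assouad (1983). The upper bounds cited here do not cover the activation class, whose tables have unbounded degree and no prescribed decomposition.

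Discovering directions in stages is the idea behind leap complexity in passive learning (Abbe et al., 2023; Damian et al., 2025; Latourelle-Vigeant & Misiakiewicz, 2026). Monotonicity of alternating power iteration is classical (De Lathauwer et al., 2000). Cut decompositions and the energy increment come from weak regularity (Frieze & Kannan, 1999; Alon et al., 2003), where individual entries can be read. The replay algorithm uses the standard search for relevant variables (Blum et al., 1995). Its lower bound parallels those for learning distributions under communication constraints (Diakonikolas et al., 2017; Acharya et al., 2020).

The contributions here are the matching thresholds and optimal orders for the whole activation class, the tensor learner that attains them without logarithmic loss, and the separation between fresh and replayed episodes.

## 7 LIMITATIONS AND CONCLUSION

The results are asymptotic in $n$ at fixed total exposure and slack. The constants in Theorem 1(a) are very large, so they imply no saving for a 16-agent team, and no experiments were run. We count episodes and place no limit on computation. Observed trajectories or activation flags would be richer information than the returns considered here.

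For $r\ge1$ we characterize and bound $\omega_r$ but give no closed form. We do not determine the cost exactly at a threshold. Without a witness, the first step lies between $n$ and $n^2$, and the second between $n^2$ and $n^2\log n$.

For large teams, each fixed accuracy has polynomial cost, but no single polynomial serves all accuracies with fresh episodes. Reaching the optimum requires tests that upgrade many agents at once. A simulator that supports residual-flag replay reduces every step to $n\log n$.

## A BOUNDS ON THE THRESHOLDS

Put $z=\xi-\bar\xi$. Then

$$\Delta:=\sum_{a,h}\pi_{ah}|z_{ah}|=\sum_a2\pi_at_a(1-t_a)|\xi_{a1}-\xi_{a0}|\le\tfrac12 .$$

Given the labels of the probes, the mean payoff is a multi-affine $[0,1]$-valued function of their upgrade rates. A derivative in $k$ distinct probes is at most $2^{k-1}$, and the expected number of ordered $k$-tuples of distinct probes is $\mu^k$. Thus $f(s)=\Phi(\bar\xi+sz)$ satisfies $|f^{(k)}|\le2^{k-1}(\mu\Delta)^k\le\mu^k/2$ on $[0,1]$. If $\Phi$ is $r$-flat, the first $r$ derivatives of $f$ vanish at zero. Taylor's theorem, applied with $\xi$ a minimizer of $\Phi$, gives the upper bound on $\omega_r$.

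For the lower bound take one class with $t_a=1/2$. Pay $1/2$ if $M\le r$. Otherwise pay the parity of the number of probes with $v\ne h$. Then

$$\Phi(\xi)=\tfrac12-\tfrac12\sum_{k>r}\Pr(M=k)(\xi_1-\xi_0)^k .$$

This profile is $r$-flat and has gap $\frac12\Pr(M>r)$.

For $r=0$, couple each probe's version optimally under $\xi$ and $\bar\xi$. The number of differing probes is Poisson with mean $\mu\Delta$, so every gap is at most $1-e^{-\mu/2}$. In the one-class model, paying one exactly when some probe has $v\ne h$ attains this value.

The thresholds are positive and tend to zero, so infinitely many steps are nonempty. For $\mu\le1$ we have $\Pr(M\ge r)>\mu^{r+1}/(r+1)!$, and hence $\omega_{r-1}>\omega_r$. For $r=1$ this follows from $1-e^{-\mu}>\mu-\mu^2/2$. For $r\ge2$ it follows from $e^{-\mu}>1/3\ge\mu/(r+1)$. This proves Theorem 2. □

## B FULL PROOF OF THE TENSOR LEARNER

For $j=1$, query $N$ uniform sign vectors $e$, with answers $Y$, and estimate $\psi_{\{i\}}$ by the average of $Ye_i$. The expected cut-norm error is at most $n/\sqrt N$, so $N=O(n^2)$ suffices. Now let $j\ge2$.

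**Lemma 9** (Finding a correlation)**.** *For every $j\ge2$, $B$ and $\gamma>0$ there are $c>0$ and an algorithm that makes $O(\Lambda_j(n))$ queries and outputs sign vectors $Z_1,\ldots,Z_j$. If $\|T\|_\square\ge\gamma$ and $n$ is large, then $T[Z_1,\ldots,Z_j]\ge c$ with probability at least $c$.*

After halving the signal and rounding answers at random, we may assume that $|\Psi|\le1/2$ and that answers are $\pm1$. In the proof, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $j,B,\gamma$. A parameter $\tau>0$ is chosen small in terms of them, and then $n$ is taken large.

### B.1 THE ALGORITHM

Let $m_t=2^t/(\tau\sqrt n)$ for $0\le t\le t_*$, where $t_*$ is the last index with $m_t\le\tau$. Put

$$\zeta_t=m_t+\frac1{m_t\sqrt n},\qquad\text{so that}\qquad\sum_t\zeta_t\lesssim\tau,\qquad\sum_t\zeta_t^{1/2}\lesssim\tau^{1/2}.$$

Start with independent uniform sign vectors $Z_1,\ldots,Z_j$. Step $t=1,\ldots,t_*$ replaces the vector $Z_l$ with $l\equiv t\pmod j$. Write $m=m_t$ and $\zeta=\zeta_t$. Let $\phi(e)$ be the signal with $e$ in slot $l$ and the current vectors in the other slots.

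1. Draw $\lceil m\sqrt n\rceil$ uniform sign vectors and query $\phi$ at each of them $\lceil n^{3/2}m^{3-2j}\rceil$ times. Let $\hat\beta$ be the average of the absolute sample means.
2. Let $N$ be the least odd integer that is at least $\min\{nm^2/\hat\beta^2,\ n^2m^{4-2j}/\tau\}$. Query $\phi$ at $N$ uniform sign vectors $e^{(s)}$, with answers $Y_s$. Replace $Z_l$ by the coordinatewise majority of the vectors $Y_se^{(s)}$.

A step uses $O(n^2m^{4-2j}/\tau)$ queries. For $j=2$ there are $O(\log n)$ equal terms. For $j\ge3$ the terms decrease geometrically from order $n^j$. For fixed $\tau$, the total is of order $\Lambda_j(n)$.

### B.2 AN IDEALIZED RUN

Expand $\phi(e)=\sum_Jb_Je^J$, in which only odd $|J|$ occur. Put

$$b_i=b_{\{i\}},\qquad\beta^2=\sum_ib_i^2\le\tfrac14,\qquad R^2=\sum_{|J|\ge3}b_J^2 .$$

Fix sign vectors $u_l$ with $T[u_1,\ldots,u_j]\ge\gamma$. The *idealized run* differs from the algorithm in two ways. The initial $Z_l$ have independent coordinates with mean vector $m_0u_l$. Also, each $Y_se^{(s)}$ is replaced by a fresh vector of independent signs with means $b_i$.

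In this run, each new $Z_l$ has independent coordinates given the past and $\hat\beta$. Call its conditional mean $\nu_l$, and write $Z_l=\nu_l+g_l$. We maintain two properties:

- $m_s/5\le\|\nu_l\|\le5m_s$, where $s$ is the last step that changed $Z_l$, or zero if there was none;
- $\lambda:=T[\nu_1,\ldots,\nu_j]/\prod_l\|\nu_l\|\ge\gamma/2$.

Both hold initially, with $\lambda\ge\gamma$. We show that, outside an event of probability $O(\zeta)$, step $t$ preserves the first property and multiplies $\lambda$ by at least $1-O(\zeta^{1/2})$. Call such a step successful. For small $\tau$, successful steps also preserve the second property. Let $\mathcal E$ be the event that all earlier steps were successful.

**The linear coefficients.** Define $w$ by $\langle w,z\rangle=T[\nu_1,\ldots,z,\ldots,\nu_j]$, with $z$ in slot $l$. On $\mathcal E$ every $\|\nu_{l'}\|\asymp m$. The lower bound on $\lambda$ and the entry bound on $T$ give

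$$m^{j-1}\lesssim\|w\|\le\|w\|_\infty\lesssim m^{j-1}. \tag{2}$$

Below, $A$ and $A'$ are sets of variables outside slot $l$. For deterministic coefficients,

$$\mathbb E\Big(\sum_{A'}c_{A'}g^{A'}\Big)^2\le\sum_{A'}c_{A'}^2. \tag{3}$$

To see this, condition on everything before the most recent of these vectors was drawn. Its centered monomials are conditionally orthogonal and have second moments at most one. Repeat for each earlier vector.

Substituting $Z=\nu+g$ gives $b_J=\sum_{a,k}b_J^{a,k}$, where

$$b_J^{a,k}=\sum_{|A|=a}\nu^A\sum_{|A'|=k,\ A'\cap A=\varnothing}\psi_{J\cup A\cup A'}\,g^{A'} .$$

By (3), each inner sum has second moment at most $(B/n)^{2(|J|+a)}(jB^2/n)^k$. There are at most $(jn)^a$ sets $A$, and on $\mathcal E$ we have $\sum_{|A|=a}(\nu^A)^2\le(25jnm^2)^a$. Cauchy–Schwarz in $A$, which needs no independence between $\nu$ and $g$, gives

$$\mathbb E[(b_J^{a,k})^2;\mathcal E]^{1/2}\le(B/n)^{|J|}(5jBm)^a\big(B\sqrt{j/n}\big)^k .$$

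Oddness in each slot forces $b_J^{a,k}=0$ unless $a+k\ge j-1$. For $J=\{i\}$, the term $(a,k)=(j-1,0)$ equals $w_i/n$. Since $n^{-1/2}\le m\le\tau$, the bounds on the other terms sum to $O(m^j+m^{j-2}n^{-1/2})/n=O(m^{j-1}\zeta)/n$. For general $J$, the bounds on all terms sum to $O(m^{j-1})(B/n)^{|J|}$. Therefore, with $b=(b_i)$,

$$\mathbb E[\|nb-w\|^2;\mathcal E]\lesssim m^{2j-2}\zeta^2,\qquad\mathbb E[R^2;\mathcal E]\lesssim m^{2j-2}n^{-3}.$$

By Markov's inequality, on $\mathcal E$ and outside an event of probability $O(\zeta)$,

$$\|nb-w\|\le m^{j-1}\zeta^{1/2},\qquad R\le m^{j-1}/n. \tag{4}$$

In particular $\sqrt n\,\beta=\|nb\|=(1+O(\zeta^{1/2}))\|w\|\asymp m^{j-1}$.

**The batch size.** The Rademacher fourth-moment bound gives $\beta/\sqrt3\le\mathbb E|\sum_ib_ie_i|\le\beta$. Under (4), both $R$ and the standard deviation of a sample mean at fixed $e$ are $O(\beta\zeta^{1/2})$. Each term of $\hat\beta$ thus has mean within $O(\beta\zeta^{1/2})$ of $[\beta/\sqrt3,\beta]$ and second moment $O(\beta^2)$. By Chebyshev's inequality, outside a further event of probability $O(\zeta)$,

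$$\beta/2\le\hat\beta\le2\beta. \tag{5}$$

Then $nm^2/\hat\beta^2\asymp n^2m^{4-2j}$. For small $\tau$ this is the smaller term in the definition of $N$, and $N$ lies between it and three times it.

**The new mean.** The new mean has coordinates $\nu_i'=H_N(b_i)$, where $H_N(s)$ is the mean of the majority of $N$ independent signs of mean $s$. Differentiating the binomial tail gives

$$H_N'(s)=\kappa(1-s^2)^{(N-1)/2},\qquad\kappa=N\binom{N-1}{(N-1)/2}2^{1-N}\in[\sqrt N/2,\sqrt N].$$

So $H_N$ is $\kappa$-Lipschitz and $|H_N(s)-\kappa s|\le\kappa N|s|^3$. By (2) and (4),

$$\Big\|\nu'-\frac\kappa nw\Big\|\le\frac\kappa n\Big(\|nb-w\|+\frac N{n^2}\|w\|_\infty^3\Big)\lesssim\frac\kappa n\|w\|(\zeta^{1/2}+m^2)\lesssim\frac\kappa n\|w\|\zeta^{1/2}.$$

It follows that $\|\nu'\|=(1+O(\zeta^{1/2}))\kappa\beta/\sqrt n$. By (5), $\kappa\beta/\sqrt n\in[m/4,2\sqrt3\,m]$, which proves the first property. It also follows that

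$$\frac{\langle w,\nu'\rangle}{\|\nu'\|}\ge(1-O(\zeta^{1/2}))\|w\|\ge(1-O(\zeta^{1/2}))\frac{\langle w,\nu_l\rangle}{\|\nu_l\|}.$$

This is the required bound on $\lambda$.

All steps are therefore successful with probability $1-O(\tau)$. Since $m_{t_*}>\tau/2$, the final means then satisfy $T[\nu_1,\ldots,\nu_j]\gtrsim\tau^j$. Contracting $T$ with $g_l$ in slot $l$ gives a tensor of expected squared norm at most $B^{2j}/n$. Replacing one mean at a time shows that $T[Z_1,\ldots,Z_j]-T[\nu_1,\ldots,\nu_j]\to0$ in probability.

### B.3 RETURNING TO THE ACTUAL RUN

Because $\phi$ is odd, the actual vector $Ye$ has density $1+\phi\ge1/2$ with respect to the uniform law. Its idealized replacement has density $\prod_i(1+b_ie_i)$. By Parseval's identity, the $\chi^2$ divergence of the second law from the first is at most

$$2\,\mathbb E\Big(\prod_i(1+b_ie_i)-1-\phi(e)\Big)^2\le4\big(\exp(\beta^2)-1-\beta^2+R^2\big)\le4(\beta^4+R^2).$$

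Under (4) and (5), $N(\beta^4+R^2)\lesssim m^2$. Relative entropy is at most $\chi^2$ and adds over samples, so by Pinsker's inequality the two batches can be coupled to agree with probability $1-O(m)$. Couple them step by step. With the biased initial vectors, the actual algorithm then achieves $T[Z_1,\ldots,Z_j]\gtrsim\tau^j$ with probability $1-O(\tau)-o(1)\ge1/2$.

The density of the biased initial law with respect to the uniform law has second moment $(1+m_0^2)^{jn}\le\exp(j/\tau^2)$. By Cauchy–Schwarz, the algorithm started uniformly succeeds with probability at least $\frac14\exp(-j/\tau^2)$. This proves Lemma 9. □

### B.4 FROM CORRELATIONS TO THE TENSOR

Maintain $\widehat T$, initially zero, with entries in $[-B^j,B^j]$. The function $\Psi'=(\Psi-\widehat T)/(1+B^j)$ is a signal with the same $B$, and we can simulate its queries. Let $T'$ be its leading tensor. Let $c$ be the constant of Lemma 9 for accuracy $\gamma/(1+B^j)$.

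Run the lemma's algorithm on $\Psi'$ a large constant number of times. For each output $Z$, estimate $T'[Z]$ to within $c/4$. This takes $O(1)$ queries, because $\Psi'(\rho Z)/\rho^j=T'[Z]+O(\rho)$ for a small constant $\rho$.

If no estimate reaches $3c/4$, stop. Otherwise some output has $(T-\widehat T)[Z]\ge c/2$. Add $(c/2)Z_1\otimes\cdots\otimes Z_j$ to $\widehat T$, clip its entries to $[-B^j,B^j]$, and repeat. Each update lowers $\|T-\widehat T\|^2$ by at least $c^2/4$, so there are at most $4B^{2j}/c^2$ updates. We impose this as a cap.

With enough repetitions, the probability of any wrong estimate, or of stopping while $\|T-\widehat T\|_\square>\gamma$, is as small as required. This proves Theorem 4. □

## C REGULAR PARTITIONS AND THE UPPER BOUND

### C.1 FINDING THE PARTITION

For $y\in[\eta,1-\eta]^n$ and independent uniform signs $\sigma_l$, define

$$\Psi(z_1,\ldots,z_j)=\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_j\,F\Big(y+\frac\eta j\sum_l\sigma_lz_l\Big)\Big].$$

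By (1) this is a signal with $B=\max\{1,2\mu\}$. One episode answers one query, and the leading tensor is $(\eta/j)^j\nabla^jF(y)$. Theorem 4 thus learns $\nabla^jF(y)$ to any fixed cut-norm accuracy.

Start with the trivial partition. In each round consider all $y\in V$ with cell values in $\{\eta,3\eta,\ldots,1-\eta\}$. By (1), we can fix $\eta$ so that moving $y$ by $\eta$ in each coordinate changes every $\nabla^jF(y)$, $j\le r$, by at most $\gamma/4$ in cut norm. Learn all these tensors to within $\gamma/4$.

If every estimate satisfies $|\widehat T[z,\ldots,z]|\le\gamma/2$ on $V^\perp\cap[-1,1]^n$, the partition is regular. Otherwise we obtain $j$, $y$ and $z\in V^\perp\cap[-1,1]^n$ with $|\nabla^jF(y)[z,\ldots,z]|>\gamma/4$. Split each cell according to which interval of length $\eta'$ contains $z_i$.

To bound the number of rounds, put $T_k=\nabla^kF(0)$ and define a seminorm by

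$$q(z)^2=\sum_{k\ge1}\frac{\|T_k[z,\cdot,\ldots,\cdot]\|^2}{k!}.$$

The quadratic form $q^2$ has trace $\sum_k\|T_k\|^2/k!\le e^{4\mu^2}$, so $q(z)\le e^{2\mu^2}\|z\|$. For $\|y\|,\|z\|\le1$, expansion at zero and Cauchy–Schwarz give

$$|\nabla^jF(y)[z,\ldots,z]|\le\sum_{k\ge j}\frac{\|T_k[z,\cdot,\ldots,\cdot]\|}{(k-j)!}\le q(z)\Big(\sum_{k\ge j}\frac{k!}{((k-j)!)^2}\Big)^{1/2}.$$

The last series converges. Every direction found therefore has $q(z)\ge c$, where $c=c(r,\gamma)>0$ does not depend on $y$.

Take $\eta'=ce^{-2\mu^2}/2$, and let $z'$ be the projection of $z$ onto the refined space. Then $z'\perp V$, $\|z'\|\le1$ and $\|z-z'\|\le\eta'$. Hence $q(z')\ge c/2$, and the trace of $q^2$ restricted to $V$ grows by at least $c^2/4$. The numbers of rounds, cells and learned tensors are thus bounded independently of $n$. Capping the rounds accordingly and taking a union bound proves Theorem 5(a). □

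### C.2 THE GAP LEFT BY A REGULAR PARTITION

Let $\bar x$ be the projection of $x\in[0,1]^n$ onto $V$. Regularity, Taylor's theorem and (1) give

$$|F(x)-F(\bar x)|\le2\gamma+\frac{2^r(\mu|x-\bar x|_1)^{r+1}}{(r+1)!}. \tag{6}$$

Suppose Theorem 5(b) fails. Then there are tables $F_k$ with $n_k\to\infty$, and $(r,1/k)$-regular partitions, for which the two minima differ by at least $\delta$. Fix an integer $Q\ge2$ with $\mu/Q<\delta-\omega_r$, and put $t_a=a/Q$ for $1\le a<Q$.

Let $x$ minimize $F_k$. Assign each cell to a class $a$ with $t_a$ within $1/Q$ of the mean of $x$ on that cell. Scaling down either $x$ or $1-x$ on each cell gives $\tilde x\in[0,1]^n$ with cell means exactly $t_a$ and $|x-\tilde x|_1\le1/Q$. By (1), $F_k(\tilde x)\le\min F_k+\mu/Q$. For agent $i$ in class $a$, define

$$X(\xi)_i=\tilde x_i\xi_{a1}+(1-\tilde x_i)\xi_{a0},\qquad\Phi_k(\xi)=F_k(X(\xi)).$$

The projection of $X(\xi)$ onto $V$ is $X(\bar\xi)$, and $X(\xi^*)=\tilde x$ for $\xi^*_{ah}=h$. Thus, for every $\xi$,

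$$|\Phi_k(\xi)-\Phi_k(\bar\xi)|\le\frac2k+\frac{2^r(\mu\|\xi-\bar\xi\|_\infty)^{r+1}}{(r+1)!},\qquad\Phi_k(\bar\xi)-\Phi_k(\xi^*)\ge\delta-\frac\mu Q. \tag{7}$$

We now pass to a profile. To sample $\Phi_k(\xi)$, draw $C$, give each active agent a bit $h\sim\mathrm{Bernoulli}(\tilde x_i)$ and then a version $v\sim\mathrm{Bernoulli}(\xi_{ah})$, and pay $u_C$. Let $K$ count the triples $(a,h,v)$. The probability of a complete outcome depends on $\xi$ only through the factor $\prod\xi_{ah}^{K_{ah1}}(1-\xi_{ah})^{K_{ah0}}$. Hence $\Phi_k(\xi)=\mathbb E\,U_k(K)$ for a $[0,1]$-valued function $U_k$ that does not depend on $\xi$.

Along a subsequence, the class fractions converge to weights $\pi_a$, and $U_k$ converges pointwise on its countable domain. Replacing each agent's activation indicator by a $\mathrm{Poisson}(p)$ number of probes changes the law of $K$ by at most $n_kp^2\to0$ in total variation. So $\Phi_k$ converges pointwise to a profile, once classes of weight zero are discarded. By (7), this profile is $r$-flat and has gap at least $\delta-\mu/Q>\omega_r$. This contradiction proves Theorem 5(b). □

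### C.3 PRODUCING THE CERTIFICATE

*Proof of Theorem 1(a).* Choose $\delta'\in(\omega_r,\delta)$ and put $\eta=(\delta-\delta')/5$. Use Theorem 5 with $\delta'$. By (1) the function $F$ is Lipschitz, and $V$ has bounded dimension. So $O(1)$ episodes on a grid estimate $F$ to within $\eta$ throughout $V\cap[0,1]^n$. The estimated minimizer $\hat y$ has $F(\hat y)\le\min F+\delta'+2\eta$.

Round $\hat y$ independently to obtain $\widehat S$. The value $F(\widehat S)$ has mean $F(\hat y)$ and, by the Efron–Stein inequality, variance at most $np^2\to0$. With probability $1-o(1)$, therefore, $D(\widehat S)\le\min D+\delta-2\eta$. Estimate $D(\widehat S)$ to within $\eta$ by $\widehat D$, and output $L=\widehat D-\delta+\eta$. □

*Proof of Corollary 6.* For binary $x$ we have $|x-\bar x|_1\le1/2$. Estimate $F(x)$ by the grid estimate of $F(\bar x)$ and apply (6) with small $\gamma$. The baseline lies in $V$, so it incurs no remainder. □

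*Proof of Corollary 7.* Put $n'=\lceil n\mu/(\mu-\mu_0)\rceil$ and $p'=\mu/n'$. Represent agent $i$ by a group of $\lfloor-\log(1-p_i)/p'\rfloor+1$ virtual agents. These number at most $n'$, and we pad with idle agents. Let $F'$ be $F$ evaluated at the group means.

Group $i$ contains an active virtual agent with probability at least $p_i$. Thin this event to probability $p_i$ and read a uniformly chosen active member, which by symmetry is uniform in its group. This shows that $F'\in\mathcal A(p')$. The two tables have the same baseline and minimum, and one episode of $F$ simulates one of $F'$.

Apply Theorem 1(a) to $F'$ with a slack in $(\omega_r,\delta)$. Its witness is a fractional point $\hat y$ for $F$. By Markov's inequality, a rounding of $\hat y$ has value at most $F(\hat y)+\eta$ with probability at least $\eta/(1+\eta)$. Test a constant number of roundings, keep the best, and finish as above. □

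## D PLANTED TEAMS AND THE LOWER BOUNDS

### D.1 CONSTRUCTION

Let $\delta<\omega_{r-1}$ and take an $(r-1)$-flat profile $\Phi_0$ with gap above $\delta$. For small $\eta>0$, the function

$$\Phi(\xi)=\eta+(1-2\eta)\Phi_0((1-\eta)\xi)$$

is still $(r-1)$-flat, has gap above $\delta$, and takes values in $[\eta,1-\eta]$. Constants below may depend on $\Phi$.

Let $Q$ be a common denominator of the $t_a$. Give class $a$ exactly $\lfloor n\pi_a/Q\rfloor$ blocks of $Q$ agents, leaving the rest idle. Independently in each block $b$ of class $a$, choose a uniform subset $\theta_b$ of size $Qt_a$ to carry the bit $h=1$. Let $\xi(x,\theta)_{ah}$ be the upgraded fraction of the agents labelled $(a,h)$. Then $\bar\xi$ records the upgraded fraction of each class and does not depend on $\theta$. Define

$$F_\theta(x)=\Phi(\xi),\qquad F_0(x)=\Phi(\bar\xi),\qquad d(x,\theta)=\|\xi-\bar\xi\|_\infty .$$

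To realize $F_\theta$, let each probe report version zero with probability $\eta$, and otherwise read a uniform agent with its label. For $F_0$, it reads a uniform agent of its class. In both cases, agents receive independent Poisson numbers of probes with means at most $(1-\eta+o(1))p$. Both tables thus lie in $\mathcal A(p)$ for large $n$.

Use Bernoulli returns. The relative entropy of one episode is then at most a constant times the squared difference of means. Flatness gives

$$|F_\theta(x)-F_0(x)|\lesssim d(x,\theta)^r. \tag{8}$$

The two tables have the same baseline. Since binary configurations approximate every $\xi$ to within $O(1/n)$, the difference $\min F_0-\min F_\theta$ exceeds $\delta$ by a positive constant for large $n$.

For fixed $x$, each coordinate of $\xi-\bar\xi$ is a sum of $O(n)$ independent centered terms of size $O(1/n)$. Hoeffding's inequality gives $\mathbb E_\theta e^{cnd^2}\le2$ for some $c>0$, and so $\mathbb E_\theta d^{2r}\lesssim n^{-r}$. For a random configuration $X$ that may depend on $\theta$, the Donsker–Varadhan inequality gives

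$$cn\,\mathbb E\,d(X,\theta)^2\le I(\theta;X)+\log2. \tag{9}$$

### D.2 THE BOUND WITHOUT A WITNESS

Let $\mathcal H_s$ consist of the evaluator's coins and its first $s$ returns. Let $P_\theta$ and $P_0$ be the laws of $\mathcal H_N$. Under $P_0$ the tested configurations $X_s$ do not depend on $\theta$. The chain rule and (8) give

$$\mathbb E_\theta\,\mathrm{KL}(P_0\|P_\theta)\lesssim Nn^{-r}.$$

The correct values of $L$ for $F_0$ and $F_\theta$ form disjoint intervals. Every $P_\theta$ is therefore at total variation distance at least $1-2\alpha$ from $P_0$. Pinsker's inequality yields $N\gtrsim n^r$. This proves the last claim of Theorem 1(b), and its first claim for $r\ge3$.

### D.3 THE FIRST TWO STEPS

A correct witness has $F_\theta(\widehat S)\le\min F_\theta+\delta$. By (8), $d(\widehat S,\theta)$ is then bounded below by a positive constant. Writing $I_s=I(\theta;\mathcal H_s)$, inequality (9) gives

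$$I_N\gtrsim n. \tag{10}$$

Let $\theta^b$ be $\theta$ with block $b$ resampled. Independence of the blocks and convexity of relative entropy give

$$I_N\le\sum_bI(\theta_b;\mathcal H_N\mid\theta_{-b})\le\sum_b\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^b}). \tag{11}$$

The same holds at every earlier time $t$. By the chain rule, with $X_s$ generated under $\theta$,

$$I_t\lesssim\sum_{s\le t}\sum_b\mathbb E\big(F_\theta(X_s)-F_{\theta^b}(X_s)\big)^2 .$$

Resampling one block moves $\xi$ by $O(1/n)$ and leaves $\bar\xi$ fixed. Hence $I_N\lesssim N/n$. With (10) this gives $N\gtrsim n^2$, the bound for $r=1$.

For $r=2$, flatness implies that the derivative of $\Phi$ at $\bar\xi$ vanishes in every direction that preserves class averages. This holds at interior points directly and on the boundary by continuity. At $\xi$ that derivative is therefore $O(d)$, so each difference above is $O((d+1/n)/n)$. Since $X_s$ is determined by $\mathcal H_{s-1}$, inequality (9) gives

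$$I_t\lesssim\frac1n\sum_{s\le t}\big(\mathbb E\,d(X_s,\theta)^2+n^{-2}\big)\lesssim\frac1{n^2}\sum_{s<t}(1+I_s).$$

Induction yields $1+I_N\le\exp(O(N/n^2))$. With (10), $N\gtrsim n^2\log n$. This completes Theorem 1(b). □

### D.4 RESTRICTED DESIGNS

For any design,

$$I_N\le\mathbb E_\theta\,\mathrm{KL}(P_\theta\|P_0)\lesssim\sum_{s\le N}\mathbb E\,d(X_s,\theta)^{2r}.$$

If tests are chosen in advance, they are independent of $\theta$ and each term is $O(n^{-r})$. If each test upgrades boundedly many agents, then $d=O(1/n)$ always and each term is $O(n^{-2r})$. Comparison with (10) proves Theorem 3. □

## E REPLAY BOUNDS

For $\delta>\omega_0$, Theorem 1(a) applies with fresh seeds. Assume $0<\delta<\omega_0$.

### E.1 UPPER BOUND

Put $\eta=\delta/12$ and $k=\lceil\mu/\eta\rceil$, so that $\Pr(|C|>k)\le\eta$. For one seed, maintain a set $A\subseteq C$, initially empty. Draw two uniform configurations that agree on $A$ and are independent elsewhere. If their returns differ, binary search between them finds a new member of $C$ in $O(\log n)$ runs. If $|C|\le k$ and $G$ is not a function of $x_A$, a trial succeeds with probability at least $4^{-k}$.

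Make a large constant number of trials, stopping if $|A|=k$. Then tabulate the returns on the $2^{|A|}$ subsets of $A$. In $O(\log n)$ runs this gives a $[0,1]$-valued function of $x_A$ that equals $G$ with probability at least $1-2\eta$.

Average these functions over $O(n)$ independent seeds. By Hoeffding's inequality and a union bound over configurations, the average is within $3\eta$ of $F$ everywhere, with probability $1-\alpha$. All gains are then known to within $6\eta$. The estimated minimizer, together with its estimated gain minus $6\eta$, is a certificate.

### E.2 LOWER BOUND

Let $\theta$ be uniform on $\{0,1\}^n$, and choose new constants $k$ and $\eta<1/2$. A seed consists of $\min(M,k)$ independent probes $(i,h)$, where $i$ is a uniform agent and $h=\theta_i$ with probability $1-\eta$. Write $p_\theta$ for the law of one probe. Its atoms have mass between $\eta/n$ and $1/n$. The return is one if $x_i\ne h$ for some probe, and zero otherwise. Before truncation, agents are probed independently with probability at most $p$, so this is an admissible process with replay.

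The value is a continuous increasing function $f$ of the normalized Hamming distance between $x$ and $\theta$. As $k\to\infty$ and $\eta\to0$, $f(1/2)-f(0)\to1-e^{-\mu/2}$. Fix $k$ and $\eta$ so that this difference exceeds $\delta$. A correct witness is then within distance $1/2-c$ of $\theta$. As in (9) and (10), the transcript must carry $\Omega(n)$ information about $\theta$.

We strengthen the evaluator. Tell it the number of probes in each seed, and replace each run by the binary answers for the individual probes. It asks at most $kN$ questions, about at most $kN$ probes. The *cell* of a probe is the set of values consistent with its answers. Disclose a probe completely as soon as its cell has fewer than $\sqrt n$ elements. Given $\theta$ and the history, the probes are independent, each with law $p_\theta$ conditioned on its cell.

A question about an undisclosed probe has as its outcome a new cell $A$, which is a singleton or has at least $\sqrt n$ elements. Let $\theta^i$ be $\theta$ with bit $i$ flipped, and put $\rho_i=p_{\theta^i}(A)/p_\theta(A)\ge\eta$. The conditional relative entropy of this outcome, between $\theta$ and $\theta^i$, is

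$$\log\mathbb E\rho_i-\mathbb E\log\rho_i\le\mathbb E[\rho_i-1-\log\rho_i]\lesssim\mathbb E(\rho_i-1)^2 .$$

The difference $|p_{\theta^i}(A)-p_\theta(A)|$ is at most $1/n$ and is nonzero for at most $|A|$ indices $i$. Since $p_\theta(A)\ge\eta|A|/n$, we have $\sum_i(\rho_i-1)^2\le1/(\eta^2|A|)$. Questions about disclosed probes contribute nothing. Inequality (11), with single bits as blocks, and the chain rule now bound the total information by a constant times

$$kN/\sqrt n+\mathbb E[\text{number of disclosed probes}].$$

Let $\ell=\lfloor\frac14\log_2n\rfloor$. At most $kN/\ell$ probes receive more than $\ell$ questions. Now fix $\theta$, the coins, the probe counts, and every probe but one. Until that probe is disclosed, the questions put to it form a fixed binary tree. Fewer than $2^{\ell+1}$ nodes have depth at most $\ell$, and a cell with fewer than $\sqrt n$ elements has probability at most $n^{-1/2}$. The probe is therefore disclosed within its first $\ell$ questions with probability at most $2n^{-1/4}$.

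The expected number of disclosures is thus at most $kN(1/\ell+2n^{-1/4})$, and the information is $O(N/\log n)$. Hence $N=\Omega(n\log n)$, which proves Theorem 8. □
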